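\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\FL}{\mathcal{F}_L}
\newcommand{\fa}{f_{\mathrm{aff}}}
\newcommand{\Fa}{F_{\mathrm{aff}}}

\title{Approximation training of invertible residual networks for arbitrary priors:\\ when is the optimal network affine?}
\author{Claude}
\date{Autonomous unpublished manuscript}

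\begin{document}
\maketitle

\begin{abstract}
An invertible residual network (iResNet) that is fitted to a linear forward operator can be inverted to obtain a stable reconstruction scheme. For priors whose components in the eigenbasis of the operator are independent, Arndt et al.\ \cite{bayes} proved that the optimal network is affine. They conjectured that for general priors it depends on the first two moments at most. We study this training problem for arbitrary priors and without a diagonal architecture. We bound the gain of nonlinear over affine networks by a ratio of conditional variances and show that this constant is the best possible one for each individual prior. Given any normalized operator for which the Lipschitz constraint is active, the optimal network is affine for all orientations of the operator if and only if the prior is elliptical. The conjecture is therefore true for elliptical priors. In general it fails for each such operator: two priors with identical moments of all orders can have different optimal networks. We also compute the range of optimal losses that is compatible with a given covariance, and we solve the reconstruction training problem for arbitrary Gaussian models.
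\end{abstract}

\section{Introduction}
\label{sec:intro}

In an ill-posed inverse problem, the measurements carry little or no information about some features of the unknown. A reconstruction method has to supply these features from prior knowledge, and learned methods take this knowledge from training samples. To understand such a method, one needs to know which properties of the sample distribution end up in the trained network.

We consider this question for invertible residual networks (iResNets) \cite{behrmann}, i.e., maps $\varphi=\Id-f$ with $\Lip(f)\le L<1$. In the \textit{approximation training} of \cite{regtheory}, $\varphi$ is fitted to the forward operator $A$ in mean square, and $\varphi^{-1}$ is used for reconstruction. Arndt, Dittmer, Heilenk\"otter, Iske, Kluth and Nickel \cite[Theorem~3.1]{bayes} solved this training problem in one dimension, which covers priors with independent components in the eigenbasis of $A$. They found that the best Lipschitz residual is affine and uses only the mean of the prior. Since the eigenbasis is dictated by the measurement device, the independence assumption is restrictive. It already excludes most Gaussian priors. The general problem is left open in \cite[(3.27) and Section~6]{bayes}, together with the conjecture that its solution depends on the first two moments of the prior at most.

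In this article, we remove the independence assumption and settle the conjecture. Let $F^*$ be the smallest loss of a Lipschitz residual and $\Fa$ the smallest loss of an affine one. Theorem~\ref{thm:main} states that
\begin{equation*}
 \rho_X\,\Fa\le F^*\le \Fa
\end{equation*}
for all priors, operators and Lipschitz bounds. Here, $\rho_X\in(0,1]$ compares the best nonlinear with the best affine prediction of one coordinate from the remaining ones, in the least favorable orthonormal basis. There is no prior for which this constant can be improved. In one dimension, $\rho_X=1$, and we recover the theorem of \cite{bayes}. In higher dimensions, $\rho_X=1$ holds exactly for elliptical priors. Moreover, every other prior has a nonlinear optimal network for a suitable orientation of any prescribed normalized operator that requires regularization (Theorem~\ref{thm:elliptical}). For each such operator, even the full sequence of moments fails to determine the optimal network (Theorem~\ref{thm:moments}).

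We proceed as follows. Section~\ref{sec:setting} describes the training problem and collects facts on linear regressions. Section~\ref{sec:approx} treats the approximation training, first for affine and then for arbitrary residuals, and afterwards examines the role of the moments. Section~\ref{sec:reco} applies the main theorem to the training of the inverse network. Section~\ref{sec:examples} contains examples that can be computed by hand.

\subsection*{Related literature}

The regularization theory of iResNets was developed in \cite{regtheory} and extended to deeper networks and nonlinear operators in \cite{arndtnickel}. The latter work chooses to train the inverse network because of the weak data dependency found in \cite[Theorem~3.1]{bayes}. Similarly, \cite{heilenkoetter} describes approximation training as depending on two moments at most and introduces additional penalty terms for this reason. We are not aware of a result that goes beyond \cite[Theorem~3.1]{bayes} in describing the minimizer of the original loss for a fixed $L$. The use of the full Lipschitz class as a model for networks is supported by \cite{murari}, where several norm-constrained architectures are shown to be dense in it.

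Our proofs draw on the following ideas. The comparison of slopes along a line is the mechanism of the one-dimensional proof in \cite{bayes}. The new step is to apply it along the eigenvectors of a matrix Lagrange multiplier, which need not be eigenvectors of the operator or of the covariance. The characterization of spherical distributions by linear regressions is due to Eaton \cite{eaton}. In statistics, linear regressions among the covariates are known to protect linear fits against a misspecified link function \cite{liduan}, and related measures of nonlinearity appear in \cite{duanli,li}. The optimality conditions for vector-valued Lipschitz maps are connected to the optimal transport of vector measures \cite{ciosmak}, and the cone appearing in Theorem~\ref{thm:criterion} was studied in \cite{cavalletti}. We do not use results from these last two works.

\section{Problem setting and basic properties}
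\label{sec:setting}

Let $X=\R^n$ carry the Euclidean norm, and let $A$ be a symmetric matrix with $0\le A\le \Id$. The inverse problem is to recover $x$ from $z^\delta=Ax+\eta$. We fix $L\in(0,1)$ and write
\begin{equation}
 B=\Id-A,\qquad \FL=\{f\colon X\to X\mid \Lip(f)\le L\}.
\end{equation}
For matrices, $\|\cdot\|$ is the operator norm, and $P_U$ denotes the orthogonal projection onto a subspace $U$. The following assumption is in force throughout.

\begin{assumption}\label{ass:prior}
The prior is a probability density function (pdf) $p_X$ on $X$ with finite second moments. Its mean is denoted by $\mu_X$ and its covariance matrix, which is then positive definite, by $\Sigma$.
\end{assumption}

Centered, square-integrable noise that is independent of $x$ only adds a constant to the loss $\E\|\varphi(x)-z^\delta\|^2$. With unlimited data, the approximation training of $\varphi=\Id-f$ is therefore the problem
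\begin{equation}\label{eq:training}
 F^*=\min_{f\in\FL}F(f),\qquad F(f)=\E\|Bx-f(x)\|^2,\qquad x\sim p_X .
\end{equation}
We write $\|h\|_{p_X}^2=\E\|h(x)\|^2$. Replacing $x$ by $x-\mu_X$ and $f$ by $f(\cdot+\mu_X)-B\mu_X$ does not change the problem. Hence, in the proofs of this section and the next, we assume $\mu_X=0$.

Some statements exclude trivial situations by means of a second assumption.

\begin{assumption}\label{ass:active}
We have $\|A\|=1$, and the smallest eigenvalue of $A$ is less than $1-L$.
\end{assumption}

The first condition is the normalization used in \cite{bayes}. If the second one fails, then $f=B$ is admissible, the network reproduces $A$, and no regularization takes place. The two conditions together imply $n\ge2$.

\begin{lemma}[Existence and optimality]\label{lem:projection}
For every $B\in\R^{n\times n}$, problem \eqref{eq:training} has a minimizer, which is unique on $\supp(p_X)$. A map $f^*\in\FL$ is a minimizer if and only if
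\begin{equation}\label{eq:vi}
 \E\langle Bx-f^*(x),\,g(x)-f^*(x)\rangle\le0\qquad\text{for all }g\in\FL .
\end{equation}
In this case,
\begin{equation}\label{eq:pythagoras}
 \|g-f^*\|_{p_X}^2\le F(g)-F^*\qquad\text{for all }g\in\FL .
\end{equation}
\end{lemma}

\begin{proof}
For $f\in\FL$, the triangle inequality gives
\begin{equation}\label{eq:f0}
 \|f(0)\|\le F(f)^{1/2}+(\|B\|+L)\,(\E\|x\|^2)^{1/2}.
\end{equation}
By the Arzel\`a--Ascoli theorem, a minimizing sequence has a locally uniformly convergent subsequence. Its limit is a minimizer by Fatou's lemma. Next, we have
\begin{equation*}
 F(g)-F(f)=\|g-f\|_{p_X}^2-2\,\E\langle Bx-f(x),g(x)-f(x)\rangle .
\end{equation*}
Thus, \eqref{eq:vi} implies minimality and \eqref{eq:pythagoras}. Conversely, comparing a minimizer $f^*$ with $f^*+\tau(g-f^*)\in\FL$ for $\tau\downarrow0$ yields \eqref{eq:vi}. Uniqueness follows from \eqref{eq:pythagoras} and continuity.
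\end{proof}

We say that $p_X$ has \textit{linear regression along a subspace} $U$ if $\E(x\mid P_{U^\bot}x)$ is almost surely an affine function of $P_{U^\bot}x$. To test this property, we use
\begin{equation}\label{eq:D}
 \ell_u(x)=\langle\Sigma^{-1}u,x-\mu_X\rangle,\qquad
 D(u,\xi)=\E\big(\ell_u(x)\,e^{i\langle\xi,x-\mu_X\rangle}\big),\qquad u,\xi\in X .
\end{equation}

\begin{lemma}\label{lem:regression}
For a subspace $U\subset X$, the following conditions are equivalent:
\begin{enumerate}
 \item[(1)] $p_X$ has linear regression along $U$,
 \item[(2)] $\E(\ell_u(x)\mid P_{U^\bot}x)=0$ for all $u\in U$,
 \item[(3)] $D(u,\xi)=0$ for all $u\in U$ and $\xi\in U^\bot$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y=P_{U^\bot}x$. For $u\in U$ and $\xi\in U^\bot$, we have $\E\ell_u=0$ and $\E(\ell_u\langle\xi,x\rangle)=\langle u,\xi\rangle=0$. So $\E(\ell_u\mid y)$ is orthogonal to all affine functions of $y$, and it vanishes if it is itself affine. This proves $(1)\Rightarrow(2)$. Since $X=\Sigma^{-1}U\oplus U^\bot$, every linear form in $x$ is the sum of some $\ell_u$, $u\in U$, and a linear form in $y$. This proves the converse. Finally, $\xi\mapsto D(u,\xi)$ is, on $U^\bot$, the Fourier transform of the finite signed measure with density $\E(\ell_u\mid y)$ with respect to the law of $y$. Hence, (2) and (3) are equivalent.
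\end{proof}

For a unit vector $u$, we decompose $x=tu+y$ with $t=\langle u,x\rangle$ and $y=P_{u^\bot}x$ and define
\begin{equation}\label{eq:rho}
 s_u=\langle u,\Sigma^{-1}u\rangle,\qquad
 \rho(u)=s_u\,\E\,\Var(t\mid y),\qquad
 \rho_X=\inf_{\|u\|=1}\rho(u).
\end{equation}
The error of the best affine prediction of $t$ from $y$ is $\ell_u/s_u$, which has mean square $1/s_u$. Thus, $\rho(u)$ is the ratio of the best nonlinear to the best affine mean squared prediction error. The prior is called \textit{elliptical} if the law of $\Sigma^{-1/2}(x-\mu_X)$ is invariant under the orthogonal group $O(n)$. Examples are Gaussian priors, Student priors with finite variance, and uniform distributions on ellipsoids. The second part of the next lemma is a form of Eaton's characterization \cite{eaton}.

\begin{lemma}\label{lem:rho}
We have $0<\rho_X\le\rho(u)\le1$, and $\rho(u)=1$ if and only if $p_X$ has linear regression along $\R u$. For $n\ge2$,
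\begin{equation*}
 p_X\text{ is elliptical}\quad\Leftrightarrow\quad D(u,\xi)=0\text{ whenever }u\perp\xi\quad\Leftrightarrow\quad\rho_X=1 .
\end{equation*}
\end{lemma}

\begin{proof}
Let $m_u(y)=\E(\ell_u\mid y)$. From $\ell_u=s_ut+\langle\Sigma^{-1}u,y\rangle$, we get $\ell_u-m_u=s_u(t-\E(t\mid y))$. Since $\E\ell_u^2=s_u$, it follows that
\begin{equation}\label{eq:split}
 \E(\ell_u-m_u)^2=s_u\,\rho(u),\qquad \E\,m_u^2=s_u\,(1-\rho(u)).
\end{equation}
Together with Lemma~\ref{lem:regression}, this gives $\rho(u)\le1$, the case of equality, and the second equivalence.

To see that $\rho_X>0$, choose a bounded, compactly supported function $0\le q\le p_X$ with integral $c>0$. By Fubini's theorem, the integral of $q$ over $\{|t-\E(t\mid y)|\le\varepsilon\}$ is at most $C\varepsilon$, where $C$ does not depend on $u$. With $\varepsilon=c/(2C)$, we obtain $\E\,\Var(t\mid y)\ge\varepsilon^2c/2$. In addition, $s_u\ge\|\Sigma\|^{-1}$.

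The prior is elliptical if and only if its characteristic function $\chi$ is constant on each ellipsoid $\{\langle\xi,\Sigma\xi\rangle=\mathrm{const}\}$. These ellipsoids are connected for $n\ge2$. Their tangent vectors at $\xi$ are the vectors $\Sigma^{-1}u$ with $u\perp\xi$, and the derivative of $\chi$ in such a direction is $iD(u,\xi)$. This proves the first equivalence.
\end{proof}

\section{Approximation training}
\label{sec:approx}

We begin with affine residuals. Besides the solution itself, the next lemma provides a matrix Lagrange multiplier, which governs the nonlinear problem as well.

\begin{lemma}[Affine residuals]\label{lem:affine}
For every $B\in\R^{n\times n}$, there is exactly one pair of matrices $(M,\Lambda)$ such that
\begin{equation}\label{eq:kkt}
 \|M\|\le L,\qquad \Lambda=\Lambda^T\ge0,\qquad (B-M)\Sigma=M\Lambda,\qquad M^TM\Lambda=L^2\Lambda .
\end{equation}
It depends continuously on $(B,\Sigma)$. The unique minimizer of $F$ among the affine maps in $\FL$ and its loss are
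\begin{equation}\label{eq:faff}
 \fa(x)=B\mu_X+M(x-\mu_X),\qquad \Fa=L^2\tr(\Lambda\Sigma^{-1}\Lambda).
\end{equation}
\end{lemma}

\begin{proof}
For $f(x)=Mx+c$, we have $F(f)=\tr((B-M)\Sigma(B-M)^T)+\|c\|^2$. So $c=0$ is optimal, and $M$ is the unique minimizer of a strictly convex function on the compact convex set $\{\|M\|\le L\}$. By uniqueness and compactness, it depends continuously on $(B,\Sigma)$.

The constraint can be written as $M^TM-L^2\Id\le0$. It is convex with respect to the semidefinite order and strictly satisfied at $M=0$. Therefore, the KKT conditions for the Lagrangian
\begin{equation*}
 \tr\big((B-M)\Sigma(B-M)^T\big)+\tr\big(\Lambda(M^TM-L^2\Id)\big),\qquad\Lambda\ge0,
\end{equation*}
are necessary and sufficient \cite[Section~5.9]{boyd}. Stationarity is the third condition in \eqref{eq:kkt}. Complementary slackness is the fourth one, because a product of two positive semidefinite matrices vanishes if its trace does. The two conditions imply $\Lambda=L^{-2}M^T(B-M)\Sigma$, so $\Lambda$ is unique and continuous too. Finally, $B-M=M\Lambda\Sigma^{-1}$ gives $\Fa=\tr(\Lambda\Sigma^{-1}\Lambda M^TM)=L^2\tr(\Lambda\Sigma^{-1}\Lambda)$.
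\end{proof}

We call the range $U=\mathcal R(\Lambda)$ the \textit{active subspace} and put $K=\Lambda\Sigma^{-1}$. Both depend on the prior only through $\Sigma$. From \eqref{eq:kkt}, we obtain
\begin{equation}\label{eq:identities}
 B=M(\Id+K),\qquad \mathcal R(K)=U,\qquad
 \langle Mu,Mx\rangle=L^2\langle u,x\rangle\quad\text{for all }u\in U,\ x\in X .
\end{equation}
The matrix $\Id+K=(\Sigma+\Lambda)\Sigma^{-1}$ is invertible. Under Assumption~\ref{ass:active}, we have $U\ne\{0\}$ because $B\neq M$, and $U\ne X$ because $B$, and with it $M$, is singular.

\begin{remark}\label{rem:filter}
Since $\Id-M=(A\Sigma+\Lambda)(\Sigma+\Lambda)^{-1}$, the reconstruction scheme belonging to $\fa$ is
\begin{equation}
 (\Id-\fa)^{-1}(z)=\mu_X+(\Sigma+\Lambda)(A\Sigma+\Lambda)^{-1}(z-A\mu_X).
\end{equation}
If $A$ and $\Sigma$ commute, then \eqref{eq:kkt} is solved by the matrix functions
\begin{equation}\label{eq:commuting}
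 M=\min\{B,L\},\qquad \Lambda=L^{-1}(B-L\,\Id)_+\,\Sigma ,
\end{equation}
as one checks in a common eigenbasis. This is the filter scheme of \cite[Remark~3.1]{bayes}.
\end{remark}

We can now compare $\fa$ with a minimizer $f^*$ over all of $\FL$.

\begin{theorem}\label{thm:main}
Write $\Lambda=\sum_{k=1}^d\lambda_ku_ku_k^T$ with orthonormal vectors $u_k$ and $\lambda_k>0$.
\begin{enumerate}
 \item[(a)] For every prior and every $B\in\R^{n\times n}$,
 \begin{equation}\label{eq:main}
  \|f^*-\fa\|_{p_X}^2\;\le\;\Fa-F^*\;\le\;L^2\sum_{k=1}^d\lambda_k^2\,s_{u_k}\big(1-\rho(u_k)\big)\;\le\;(1-\rho_X)\,\Fa .
 \end{equation}
 In particular, $\fa$ solves \eqref{eq:training} if $p_X$ has linear regression along each of the lines $\R u_k$.
 \item[(b)] For $n\ge2$, every prior, and every $L\in(0,1)$, the constant is optimal:
 \begin{equation}\label{eq:sharp}
  \inf_A\frac{F^*}{\Fa}=\rho_X,\qquad\qquad
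  \sup_A\frac{\|f^*-\fa\|_{p_X}^2}{\Fa}=1-\rho_X ,
 \end{equation}
 where $A$ runs through the operators satisfying Assumption~\ref{ass:active}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $f\in\FL$. By \eqref{eq:identities}, the vectors $w_k=Mu_k/L$ are orthonormal. Hence,
\begin{equation}\label{eq:bessel}
 F(f)\ge\sum_{k=1}^d\E\,r_k(x)^2,\qquad r_k(x)=\langle w_k,Bx-f(x)\rangle .
\end{equation}
Fix $k$ and write $x=tu_k+y$ with $y\perp u_k$. For each $y$, all difference quotients of $t\mapsto r_k(tu_k+y)$ are at least
\begin{equation*}
 \langle w_k,Bu_k\rangle-L=\langle w_k,MKu_k\rangle=L\langle u_k,\Lambda\Sigma^{-1}u_k\rangle=L\lambda_ks_{u_k}>0,
\end{equation*}
where we used \eqref{eq:identities} again. Let $t'$ be a conditionally independent copy of $t$ given $y$. Then,
\begin{equation*}
 \E\,r_k(x)^2\ge\E\,\Var(r_k(x)\mid y)
 =\tfrac12\,\E\big(r_k(tu_k+y)-r_k(t'u_k+y)\big)^2
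 \ge(L\lambda_ks_{u_k})^2\,\E\,\Var(t\mid y).
\end{equation*}
Inserting this into \eqref{eq:bessel} and using \eqref{eq:rho} and \eqref{eq:faff}, we find
\begin{equation*}
 F^*\ge L^2\sum_{k=1}^d\lambda_k^2\,s_{u_k}\,\rho(u_k),\qquad\text{whereas}\qquad
 \Fa=L^2\sum_{k=1}^d\lambda_k^2\,s_{u_k}.
\end{equation*}
This proves the second and third inequalities in \eqref{eq:main}. The first one is \eqref{eq:pythagoras}. The last statement follows from Lemma~\ref{lem:rho}.

(b) Fix a unit vector $u$ and write $x=tu+y$. For $\lambda>0$, define
\begin{equation*}
 a=L(u+\lambda\Sigma^{-1}u),\qquad w=a/\|a\|,\qquad B=wa^T=\|a\|\,ww^T .
\end{equation*}
We have $\|a\|\ge\langle a,u\rangle>L$, and $\|a\|\le1$ for small $\lambda$. So $A=\Id-B$ is admissible and satisfies Assumption~\ref{ass:active}. The pair $M=Lwu^T$, $\Lambda=\lambda uu^T$ solves \eqref{eq:kkt}, since $(B-M)\Sigma=L\lambda wu^T=M\Lambda$ and $M^TM=L^2uu^T$. Consequently,
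\begin{equation}\label{eq:rankone}
 Bx=L(t+\lambda\ell_u(x))\,w,\qquad \fa(x)=Lt\,w,\qquad \Fa=(L\lambda)^2s_u,\qquad F^*\ge(L\lambda)^2s_u\rho(u).
\end{equation}
Let $\varepsilon>0$. Lipschitz functions are dense in the $L^2$-space of the law of $y$. Hence, there is a function $h\colon u^\bot\to\R$ with $H=\Lip(h)<\infty$ and $\E(h(y)-m_u(y))^2\le\varepsilon^2$, where $m_u=\E(\ell_u\mid y)$. For $\lambda H<1$, the map
\begin{equation*}
 f_\lambda(x)=L\Big(\sqrt{1-\lambda^2H^2}\;t+\lambda h(y)\Big)w
\end{equation*}
belongs to $\FL$ by the Cauchy--Schwarz inequality. As $\lambda\to0$, it follows from \eqref{eq:rankone} and \eqref{eq:split} that
\begin{equation*}
 \frac{F(f_\lambda)}{(L\lambda)^2}\to\E(\ell_u-h)^2\le s_u\rho(u)+\varepsilon^2,
 \qquad
 \frac{\|f_\lambda-\fa\|_{p_X}}{L\lambda}\to(\E h^2)^{1/2}.
\end{equation*}
The last limit differs from $(s_u(1-\rho(u)))^{1/2}$ by at most $\varepsilon$. Moreover, \eqref{eq:pythagoras} and the lower bound in \eqref{eq:rankone} give $\limsup_{\lambda\to0}\|f_\lambda-f^*\|_{p_X}/(L\lambda)\le\varepsilon$. Since $\varepsilon$ is arbitrary, we conclude that
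\begin{equation*}
 \frac{F^*}{\Fa}\to\rho(u),\qquad\frac{\|f^*-\fa\|_{p_X}^2}{\Fa}\to1-\rho(u)\qquad\text{as }\lambda\to0 .
\end{equation*}
Optimizing over $u$ and using (a) yields \eqref{eq:sharp}.
\end{proof}

\begin{remark}\label{rem:onedim}
If $\fa$ is a minimizer, then every minimizer $g$ agrees with it on the convex hull of $\supp(p_X)\cap(x_0+U)$, for each $x_0\in X$. Indeed, let $x=\sum_i\alpha_ix_i$ be a convex combination of points of this set. Then $g(x_i)=\fa(x_i)$, and \eqref{eq:identities} gives
\begin{equation*}
 \|g(x)-\fa(x)\|^2=\sum_i\alpha_i\big(\|g(x)-g(x_i)\|^2-L^2\|x-x_i\|^2\big)\le0 .
\end{equation*}
For $n=1$, we always have $\rho_X=1$. Thus, Theorem~\ref{thm:main} and \eqref{eq:commuting} contain \cite[Theorem~3.1]{bayes}, including its uniqueness statement.
\end{remark}

Theorem~\ref{thm:main} gives a sufficient condition for the optimality of $\fa$. The next result gives a necessary and sufficient one for a single operator. Recall that $h\colon X\to X$ is \textit{monotone} if $\langle h(x)-h(x'),x-x'\rangle\ge0$ for all $x,x'\in X$.

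\begin{theorem}\label{thm:criterion}
Problem \eqref{eq:training} has an affine minimizer if and only if
\begin{equation}\label{eq:criterion}
 \E\langle K(x-\mu_X),h(x)\rangle\ge0
\end{equation}
for all monotone Lipschitz maps $h\colon X\to X$. In this case, $p_X$ has linear regression along the active subspace $U$. If $\dim U=1$, linear regression along $U$ is also sufficient.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:affine}, an affine minimizer can only be $\fa$. Assume \eqref{eq:criterion} and let $g\in\FL$. Since $\Lip(L^{-2}M^Tg)\le1$, the map $h=\Id-L^{-2}M^Tg$ is monotone. By \eqref{eq:identities},
\begin{equation*}
 \langle Bx-Mx,g(x)-Mx\rangle=\langle Kx,M^Tg(x)\rangle-L^2\langle Kx,x\rangle=-L^2\langle Kx,h(x)\rangle .
\end{equation*}
So $\fa$ satisfies \eqref{eq:vi} and is a minimizer.

Conversely, let $\fa$ be a minimizer. We prove \eqref{eq:criterion} for the larger class of Lipschitz maps $h$ with
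\begin{equation}\label{eq:alongU}
 \langle h(x+u)-h(x),u\rangle\ge0\qquad\text{for all }x\in X,\ u\in U .
\end{equation}
Put $H=\Lip(h)$ and $G_\tau(x)=P_U(x-\tau h(x))$ for $\tau>0$. Let $u\in U$ and $v\in U^\bot$. Applying \eqref{eq:alongU} at the point $x+v$ gives $\langle h(x+u+v)-h(x),u\rangle\ge-H\|u\|\|v\|$. Therefore,
\begin{align*}
 \|G_\tau(x+u+v)-G_\tau(x)\|^2
 &\le\|u\|^2+2\tau H\|u\|\|v\|+\tau^2H^2\|u+v\|^2\\
 &\le(1+2\tau^2H^2)\,\|u+v\|^2 ,
\end{align*}
where we used $2\tau H\|u\|\|v\|\le\|v\|^2+\tau^2H^2\|u\|^2$. Hence, $g_\tau=(1+2\tau^2H^2)^{-1/2}MG_\tau$ belongs to $\FL$. Now \eqref{eq:vi} and \eqref{eq:identities} imply
\begin{equation*}
 0\ge\E\langle MKx,g_\tau(x)-Mx\rangle=-\tau L^2\,\E\langle Kx,h(x)\rangle+O(\tau^2),
\end{equation*}
and \eqref{eq:criterion} follows as $\tau\to0$.

For $\xi\in U^\bot$ and $w\in X$, the maps $\pm\cos\langle\xi,x\rangle\,w$ and $\pm\sin\langle\xi,x\rangle\,w$ satisfy \eqref{eq:alongU}. Since $\langle Kx,w\rangle=\ell_{\Lambda w}(x)$, we obtain $D(\Lambda w,\xi)=0$. By Lemma~\ref{lem:regression}, the prior has linear regression along $U$. The statement for $\dim U=1$ follows from Theorem~\ref{thm:main}(a).
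\end{proof}

As a first consequence, we determine exactly how much independence the diagonal solution of \cite{bayes} requires.

\begin{corollary}\label{cor:diagonal}
Let $v_1,\dots,v_n$ be an orthonormal basis, $x_j=\langle x,v_j\rangle$ and $\mu_{X,j}=\E x_j$. The map
\begin{equation}\label{eq:diagonal}
 f(x)=B\mu_X+\sum_{j=1}^n\min\{1-\sigma_j^2,L\}\,(x_j-\mu_{X,j})\,v_j
\end{equation}
solves \eqref{eq:training} for all operators $A=\sum_j\sigma_j^2v_jv_j^T$, $\sigma_j^2\in[0,1]$, if and only if
\begin{equation}\label{eq:meanindep}
 \E(x_j\mid x_i,\ i\ne j)=\mu_{X,j}\qquad\text{for }j=1,\dots,n .
\end{equation}
\end{corollary}

\begin{proof}
Under \eqref{eq:meanindep}, the covariance is diagonal in the given basis and $\rho(v_j)=1$ for all $j$. By \eqref{eq:commuting}, the map \eqref{eq:diagonal} is $\fa$, and $\Lambda$ is diagonal. So Theorem~\ref{thm:main}(a) applies.

For the converse, take $B=v_jv_j^T$. If \eqref{eq:diagonal} is a minimizer, then $M=Lv_jv_j^T\neq B$, and \eqref{eq:identities} forces $U=\R v_j$. The equation $(B-M)\Sigma=M\Lambda$ now shows that $v_j$ is an eigenvector of $\Sigma$. Thus, $\ell_{v_j}$ is a positive multiple of $x_j-\mu_{X,j}$, and \eqref{eq:meanindep} follows from Theorem~\ref{thm:criterion} and Lemma~\ref{lem:regression}.
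\end{proof}

Next, we consider priors that are not adapted to the eigenbasis. By Theorem~\ref{thm:main}(b), a non-elliptical prior in dimension $n\geq2$ has a nonlinear optimal network for some operator. The operators in that proof have a very special spectrum. The following lemma allows us to prescribe the spectrum instead. Its proof is topological, since we have no formula for the active subspace.

\begin{lemma}\label{lem:covering}
Let Assumption~\ref{ass:active} hold. For $Q\in O(n)$, let $U_Q$ be the active subspace of the operator $QAQ^T$. For any two orthonormal vectors $u,\xi$, there is a $Q\in O(n)$ with $u\in U_Q$ and $\xi\in U_Q^\bot$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:covering}.
\end{proof}

\begin{theorem}\label{thm:elliptical}
Fix one pair $(A,L)$ satisfying Assumption~\ref{ass:active}. The following conditions are equivalent:
\begin{enumerate}
 \item[(1)] The prior is elliptical.
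 \item[(2)] For every operator and every Lipschitz bound, the map $\fa$ of Lemma~\ref{lem:affine} solves \eqref{eq:training}.
 \item[(3)] For every $Q\in O(n)$, problem \eqref{eq:training} with the operator $QAQ^T$ and the bound $L$ has an affine minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $(1)\Rightarrow(2)$ follows from Lemma~\ref{lem:rho} and Theorem~\ref{thm:main}(a), and $(2)\Rightarrow(3)$ is immediate. Assume (3), let $u,\xi$ be orthonormal, and choose $Q$ as in Lemma~\ref{lem:covering}. By Theorem~\ref{thm:criterion}, the prior has linear regression along $U_Q$. Lemma~\ref{lem:regression} gives $D(u,s\xi)=0$ for all $s\in\R$. By Lemma~\ref{lem:rho}, the prior is elliptical.
\end{proof}

\begin{remark}
By Maxwell's classical theorem, an elliptical prior with independent components in dimension $n\ge2$ is Gaussian. Hence, every non-Gaussian product prior has a nonlinear optimal network for some orientation of $A$. The alignment of the independent components with the eigenbasis is therefore essential in \cite{bayes}.
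\end{remark}

\subsection*{Dependence on the moments of the prior}

Since $\fa$ depends only on $\mu_X$ and $\Sigma$, Theorem~\ref{thm:elliptical} confirms the conjecture of \cite{bayes} within the class of elliptical priors. We now show that, without this restriction, it fails in every nontrivial normalized case.

\begin{theorem}\label{thm:moments}
Let Assumption~\ref{ass:active} hold, and prescribe $\mu_X$ and a positive definite $\Sigma$.
\begin{enumerate}
 \item[(a)] For every $N\ge2$, there is a smooth, strongly log-concave prior that has the same moments up to order $N$ as $\mathcal N(\mu_X,\Sigma)$ and for which \eqref{eq:training} has no affine minimizer.
 \item[(b)] There are two smooth priors with support $X$, mean $\mu_X$ and covariance $\Sigma$, whose moments of all orders exist and coincide, such that the minimizer is affine for one of them and not affine for the other.
\end{enumerate}
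\end{theorem}

\begin{proof}
The active subspace is the same for all priors with covariance $\Sigma$, and $\{0\}\ne U\ne X$. Choose $u\in U$ and $\xi\in U^\bot$ such that $e_1=\Sigma^{-1/2}u$ and $e_2=\Sigma^{1/2}\xi$ have norm one. These two vectors are orthogonal. We denote the derivatives in their directions by $\partial_1,\partial_2$. Let $x=\Sigma^{1/2}\zeta$, where $\zeta$ has a pdf $q$ with mean zero and covariance $\Id$. With $\hat q(\omega)=\int q(\zeta)e^{i\langle\omega,\zeta\rangle}\,\mathrm d\zeta$, we have $D(u,s\xi)=-i\,\partial_1\hat q(se_2)$. By Theorem~\ref{thm:criterion} and Lemma~\ref{lem:regression}, there is no affine minimizer if
\begin{equation}\label{eq:test}
 \partial_1\hat q(se_2)\ne0\qquad\text{for some }s\in\R .
\end{equation}

(a) Let $\gamma$ be the standard Gaussian pdf and $\beta\in C_c^\infty(X)$ with $\int\beta=1$. For small $\varepsilon>0$, the function
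\begin{equation*}
 q=\gamma+\varepsilon\,\partial_1\partial_2^N\beta
\end{equation*}
is positive and satisfies $-\nabla^2\log q\ge\frac12\Id$. Integration by parts shows that its moments of orders $0,\dots,N$ are those of $\gamma$. Furthermore, $\partial_1\hat q(se_2)=-i\varepsilon(-is)^N\hat\beta(se_2)$, which is nonzero for small $s\ne0$.

(b) The Fourier transform of a nonzero, real, radial function in $C_c^\infty(X)$ is real, radial, real-analytic and rapidly decreasing. Squaring, normalizing and dilating it, we obtain a radial Schwartz pdf $\theta$ that is real-analytic, has covariance $\Id$, and satisfies $\hat\theta(\omega)=0$ for $\|\omega\|\ge R$ with some $R>0$. Since $\hat\theta(0)=1$, there is an $r\in(0,R)$ with $\partial_1\hat\theta(re_1)\ne0$. We use an oscillating perturbation of the kind familiar from the indeterminate moment problem (see \cite{stoyanov}). With $a=2Re_2-re_1$, let
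\begin{equation*}
 q(\zeta)=\theta(\zeta)\big(1+\cos\langle a,\zeta\rangle\big)\ge0,\qquad\text{so that}\qquad
 \hat q(\omega)=\hat\theta(\omega)+\tfrac12\hat\theta(\omega-a)+\tfrac12\hat\theta(\omega+a).
\end{equation*}
Because $\|a\|\ge2R$, the functions $\hat q$ and $\hat\theta$ agree near the origin. Hence, $q$ is a pdf with the same moments as $\theta$. Both have support $X$, as they are real-analytic and nonzero. Near $2Re_2$, only the middle term of $\hat q$ is present, so $\partial_1\hat q(2Re_2)=\frac12\partial_1\hat\theta(re_1)\ne0$. Thus, $q$ satisfies \eqref{eq:test}, whereas $\theta$ generates an elliptical prior and has the minimizer $\fa$.
\end{proof}

\begin{remark}
Affine minimizers are destroyed by arbitrarily small perturbations of the prior. Let Assumption~\ref{ass:active} hold, let $p_0$ be any prior, and let $p_1$ be a prior from the proof of (a) with the same mean and covariance. For $(1-\tau)p_0+\tau p_1$, the quantity $D(u,s\xi)$ is affine in $\tau$ and nonzero at $\tau=1$. Hence, there is at most one $\tau\in[0,1]$ for which an affine minimizer exists.
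\end{remark}

The second moments still restrict the outcome of the training. The following theorem determines how far the optimal loss can vary once they are fixed.

\begin{theorem}\label{thm:range}
Fix $0\le A\le\Id$, $L$, $\mu_X$ and a positive definite $\Sigma$. The values of $F^*$ over all priors with this mean and covariance form an interval. Its maximum is $\Fa$, and its infimum is
\begin{equation}\label{eq:Flow}
 F_{\mathrm{low}}=\Big(\sqrt{\tr(B\Sigma B)}-L\sqrt{\tr\Sigma}\Big)_+^2 .
\end{equation}
The interval is a single point if and only if $A\ge(1-L)\Id$ or $A$ is a multiple of the identity.
\end{theorem}

\begin{proof}
The maximum is attained by the Gaussian prior, for which $\rho_X=1$. By \eqref{eq:f0} and $F^*\le F(0)\le\tr\Sigma$, we may restrict \eqref{eq:training} to maps with $\|f(0)\|\le3\sqrt{\tr\Sigma}$. Their losses are uniformly bounded over the priors under consideration, and they are linear in the prior. So $F^*$ is continuous along each segment of priors, and its values form an interval.

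Put $\kappa=(\tr(B\Sigma B)/\tr\Sigma)^{1/2}$, so that $F_{\mathrm{low}}=(\kappa-L)_+^2\tr\Sigma$. The case $B=0$ is trivial, and we assume $\kappa>0$. For $f\in\FL$ and an independent copy $x'$ of $x$, we have
\begin{equation*}
 \|f-\E f\|_{p_X}^2=\tfrac12\,\E\|f(x)-f(x')\|^2\le L^2\tr\Sigma .
\end{equation*}
Hence, $F(f)^{1/2}\ge\|B-(f-\E f)\|_{p_X}\ge(\kappa-L)\sqrt{\tr\Sigma}$, which proves $F^*\ge F_{\mathrm{low}}$.

To approach this bound, we use a rank-one decomposition as in \cite{sturmzhang}. The symmetric matrix $T=\Sigma^{1/2}(B^2-\kappa^2\Id)\Sigma^{1/2}$ has trace zero. So there is a unit vector $e_1$ with $\langle Te_1,e_1\rangle=0$, and the compression of $T$ to $e_1^\bot$ has trace zero again. By induction, we obtain an orthonormal basis with $\langle Te_j,e_j\rangle=0$ for all $j$. The nonzero vectors $a_j=\Sigma^{1/2}e_j$ satisfy
\begin{equation*}
 \sum_{j=1}^na_ja_j^T=\Sigma,\qquad\|Ba_j\|=\kappa\|a_j\| .
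\end{equation*}
For $R\ge2$, let the random vector $x_R$ take each of the values $\pm R^ja_j$ with probability $\frac12R^{-2j}$, and the value $0$ otherwise. It has mean zero and covariance $\Sigma$. The difference of two distinct values is a multiple of $a_j+O(R^{-1})$ for some $j$. Therefore, the Lipschitz constant of $B$ on the set of these $2n+1$ points tends to $\kappa$ as $R\to\infty$.

Let $\tau_0=\min\{1,L/\kappa\}$ and $0<\tau<\tau_0$. For large $R$, the map $\tau B$ is $L$-Lipschitz on this set. By Kirszbraun's theorem \cite{kirszbraun}, a Lipschitz map from a subset of $X$ to $X$ extends to $X$ with the same constant. We thus obtain an $f\in\FL$ with
\begin{equation*}
 \E\|Bx_R-f(x_R)\|^2=(1-\tau)^2\kappa^2\tr\Sigma .
\end{equation*}
Let $\zeta\sim\mathcal N(0,\Sigma)$ be independent of $x_R$. The vector $\sqrt{1-\varepsilon^2}\,x_R+\varepsilon\zeta$ has a pdf, mean zero and covariance $\Sigma$. As $\varepsilon\to0$, it tends to $x_R$ in mean square, so the loss of $f$ converges to the value above. Letting $\tau\uparrow\tau_0$ shows that the infimum is $F_{\mathrm{low}}$.

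Finally, equip the matrices with the Hilbert norm $\tr(N\Sigma N^T)^{1/2}$. Then $F_{\mathrm{low}}$ is the squared distance of $B$ from the ball of radius $L\sqrt{\tr\Sigma}$, and the unique nearest point is $\tau_0B$. The number $\Fa$ is the squared distance from the subset $\{\|N\|\le L\}$ of this ball. So the two numbers agree if and only if $\tau_0\|B\|\le L$, i.e., if $\|B\|\le L$ or $\|B\|\le\kappa$. The latter inequality means $\tr((\|B\|^2\Id-B^2)\Sigma)\le0$, which holds exactly if $B=\|B\|\,\Id$.
\end{proof}

In particular, suppose that $\|B\|>L$ but $\tr(B\Sigma B)\le L^2\tr\Sigma$. Then every admissible affine network has a loss of at least $\Fa>0$, whereas nonlinear networks fit the operator arbitrarily well for suitable Gaussian mixtures with the same covariance.

\section{Reconstruction training}
\label{sec:reco}

The second strategy studied in \cite{bayes} trains the inverse network $\psi=(\Id-f)^{-1}$ by solving
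\begin{equation}\label{eq:reco}
 \min_{f\in\FL}\E\|(\Id-f)^{-1}(Ax+\eta)-x\|^2 .
\end{equation}
For a Gaussian prior and Gaussian noise that are both diagonal in the eigenbasis of $A$, the solution is given in \cite[Corollary~4.1]{bayes}. As Theorem~\ref{thm:main}(a) does not require $B$ to be symmetric, we can allow arbitrary covariances.

\begin{corollary}\label{cor:reco}
Let $x\sim\mathcal N(\mu_X,\Sigma)$ and $\eta\sim\mathcal N(0,\Gamma)$ be independent, with $\Gamma$ positive definite. Put
\begin{equation*}
 \Sigma_Z=A\Sigma A+\Gamma,\qquad W=\Sigma A\Sigma_Z^{-1},\qquad\tilde B=\Id-(1-L^2)W,
\end{equation*}
and let $\tilde M$ be the matrix of Lemma~\ref{lem:affine} for $(\tilde B,\Sigma_Z)$. Then \eqref{eq:reco} has a unique solution, and its inverse network is
\begin{equation}
 \psi^*(z)=\mu_X+\frac{1}{1-L^2}\,(\Id-\tilde M)(z-A\mu_X).
\end{equation}
\end{corollary}

\begin{proof}
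By \cite[Lemma~2.1 and Remark~2.3]{bayes}, the maps $(\Id-f)^{-1}$ with $f\in\FL$ are exactly the maps $\psi=(\Id-g)/(1-L^2)$ with $g\in\FL$. The data $z=Ax+\eta$ have the law $\mathcal N(A\mu_X,\Sigma_Z)$, and $\E(x\mid z)=\hat\psi(z)=\mu_X+W(z-A\mu_X)$. Up to an additive constant, the objective equals $\E\|\psi(z)-\hat\psi(z)\|^2$. Moreover,
\begin{equation*}
 (1-L^2)\big(\psi(z)-\hat\psi(z)\big)=\tilde Bz-(g(z)-c)
\end{equation*}
with a constant vector $c$. Since $\FL$ is invariant under adding constants, this is problem \eqref{eq:training} for $\tilde B$ and a Gaussian pdf. By Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:projection}, its solution is unique and turns the right-hand side into $(\tilde B-\tilde M)(z-A\mu_X)$. Solving for $\psi$ gives the formula.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Well-conditioned log-concave priors}
Let $p_X=e^{-V}$ with $V\in C^2(X)$ and $\alpha\,\Id\le\nabla^2V\le\beta\,\Id$, where $\alpha>0$. The conditional law on any line has Fisher information at most $\beta$, so the Cram\'er--Rao inequality gives $\Var(t\mid y)\ge1/\beta$. The Brascamp--Lieb variance inequality \cite{brascamplieb} gives $\Sigma\le\alpha^{-1}\Id$, and hence $s_u\ge\alpha$. Thus, $\rho_X\ge\alpha/\beta$. By Theorem~\ref{thm:main}, affine networks are optimal up to the factor $\beta/\alpha$ for all operators and in all dimensions.

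\subsection{Independent uniform pixels}
Let $p_X$ be uniform on $[0,1]^n$, $n\ge2$, and let $u=n^{-1/2}(1,\dots,1)$. Then $s_u=12$. Given $y$, the point $x$ is uniformly distributed on a chord of length $\sqrt n\,S$, where $S=1-\max_jx_j+\min_jx_j$. As a sum of two uniform spacings, $S$ has the law $\mathrm{Beta}(2,n-1)$. Therefore,
\begin{equation}
 \rho_X\le\rho(u)=n\,\E S^2=\frac{6n}{(n+1)(n+2)}<\frac6n .
\end{equation}
For operators that are diagonal in the pixel basis, affine networks are optimal. By Theorem~\ref{thm:main}(b), there are other operators for which their loss exceeds the optimal one by a factor of more than $n/6$.

\subsection{An explicit nonlinear solution}
Let $n\ge2$ and $A=\Id-ww^T$ with a unit vector $w$, so that one coordinate is not observed. Fix $L<L'<1$. Let $\omega$ have a density on the spherical cap $\{\|\omega\|=1,\ \langle w,\omega\rangle\ge L'\}$, and let $S>0$ be independent of $\omega$ with a density, mean one and finite variance. Consider the prior given by
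\begin{equation*}
 x=\frac{S}{\langle w,\omega\rangle-L}\;\omega .
\end{equation*}
Then $f^*(x)=(L\|x\|+1)\,w$ solves \eqref{eq:training}. Indeed, $Bx-f^*(x)=(S-1)w$. For $g\in\FL$ and fixed $\omega$, the quantity $\langle w,g(x)-f^*(x)\rangle$ is a nonincreasing function of $S$. Its covariance with $S$ is therefore nonpositive, and \eqref{eq:vi} follows. The inverse network maps $z\perp w$ to the point $x$ with $Ax=z$ on the hyperboloid $\langle w,x\rangle=L\|x\|+1$. Approximation training thus learns the curved surface around which the samples are scattered.

\section{Discussion and outlook}
\label{sec:discussion}

The affine solution found in \cite{bayes} rests on linear regression along the directions in which the Lipschitz constraint is active. Independence in the eigenbasis is one way to obtain this property, and for $n\ge2$ ellipticity is the only way to obtain it for all orientations of the operator. For all other priors, approximation training can respond to structure that the covariance does not capture, and $\rho_X$ gives the exact worst-case size of this effect. The outcome remains independent of the noise level, so this reason for preferring reconstruction training in \cite{bayes} is unaffected.

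Several questions remain. We have bounded the nonlinear minimizer but have not given a formula for it in general. For $\dim U\ge2$, the criterion \eqref{eq:criterion} consists of infinitely many inequalities, and a form that can be tested on samples would be useful. Our results also concern a single residual block and unlimited training data. Concatenations of blocks lead to a problem for which we have no analogue of the convexity used in Lemma~\ref{lem:projection}.

\appendix
\section{Proof of Lemma~\ref{lem:covering}}
\label{app:covering}

Let $V_2$ be the Stiefel manifold of orthonormal pairs in $\R^n$, $n\ge2$. We use two standard facts from topology, see \cite[Sections~3.3 and~4.2]{hatcher}.
\begin{itemize}
 \item[(i)] For $(v,v_0)\in V_2$, the map $\pi\colon O(n)\to V_2$, $\pi(Q)=(Qv,Qv_0)$, is a surjective fiber bundle. In particular, it has the homotopy lifting property for maps defined on compact smooth manifolds.
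 \item[(ii)] A continuous self-map of a compact manifold without boundary is surjective if it is homotopic to the identity. Indeed, it maps each component to itself with degree one modulo two.
\end{itemize}

\begin{proof}
By Assumption~\ref{ass:active}, there are orthonormal vectors $v,v_0$ with $Bv=bv$ for some $b>L$ and $Bv_0=0$. For $Q\in O(n)$ and $\tau\in[0,1]$, put
\begin{equation*}
 B_Q=QBQ^T,\qquad\Sigma_\tau=(1-\tau)\Id+\tau\Sigma ,
\end{equation*}
and let $M$, $\Lambda$, $K=\Lambda\Sigma_\tau^{-1}$ and $U$ belong to the pair $(B_Q,\Sigma_\tau)$. By Lemma~\ref{lem:affine}, the vectors
\begin{equation*}
 \alpha=KQv,\qquad\beta=(\Id+K)Qv_0
\end{equation*}
depend continuously on $(Q,\tau)$. We apply \eqref{eq:identities} to each of them. First, $\alpha\in U$. If $\alpha$ were zero, we would get $b=\|B_QQv\|=\|MQv\|\le L$, so $\alpha\ne0$. Second, $\beta\ne0$ because $\Id+K$ is invertible. From $M\beta=B_QQv_0=0$, we obtain $L^2\langle u',\beta\rangle=\langle Mu',M\beta\rangle=0$ for all $u'\in U$, so $\beta\in U^\bot$. Consequently,
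\begin{equation*}
 \Phi_\tau(Q)=\Big(\frac{\alpha}{\|\alpha\|},\frac{\beta}{\|\beta\|}\Big)
\end{equation*}
defines a homotopy of maps $O(n)\to V_2$.

For $\tau=0$, formula \eqref{eq:commuting} gives $K=L^{-1}(B_Q-L\,\Id)_+$. Hence, $\alpha=L^{-1}(b-L)Qv$ and $\beta=Qv_0$, which means $\Phi_0=\pi$. By (i), there is a homotopy $\Psi_\tau\colon O(n)\to O(n)$ that starts at the identity and satisfies $\pi\circ\Psi_\tau=\Phi_\tau$. By (ii), $\Psi_1$ is surjective, and so is $\Phi_1=\pi\circ\Psi_1$. Any $Q$ with $\Phi_1(Q)=(u,\xi)$ satisfies $u\in U_Q$ and $\xi\in U_Q^\bot$.
\end{proof}

\end{document}
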